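# The Price of Robustness in Multiclass Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Magnani and Boyd showed that, for two classes, a convex set of means and covariances is no harder to handle than its worst member. We determine how much of this minimax theorem survives with $M$ classes and arbitrary classifiers. Combining robust two-class rules loses at most a factor $O(\log M)$ in the tolerable noise variance. When only the means are uncertain, we reduce the loss to $O(\log\log M)$ by solving a sequence of convex Fisher problems. When the covariance is also uncertain, even by one percent, we show that every classifier can be forced to lose $\Omega(\log M)$. We then treat arbitrary convex sets of distributions. At error level $\epsilon$, the largest possible ratio between the robust sample size and that of the hardest $M$-tuple is $\Theta(\log(2+\log M/\log(1/\epsilon)))$. This is a sharp multiclass form of the testing theorem of Le Cam and Birgé.

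## 1 Introduction

In linear discriminant analysis (LDA) with $M\ge2$ classes, an observation $y\in\mathbb R^n$ from class $i$ is modeled as $\mathcal N(\mu_i,v\Sigma)$, where $v>0$ is the noise level. We measure a classifier $\phi$, which may be nonlinear and randomized, by its error

$$e_v(\phi,\mu_1,\ldots,\mu_M,\Sigma)=\max_i\ \mathbf P_{y\sim\mathcal N(\mu_i,v\Sigma)}\big(\phi(y)\ne i\big).$$

Suppose the parameters are known only to lie in

$$\mathcal U=\mathcal M_1\times\cdots\times\mathcal M_M\times\mathcal S,$$

where the $\mathcal M_i\subset\mathbb R^n$ are disjoint nonempty convex compact sets, and $\mathcal S$ is a nonempty convex compact set of positive definite matrices.

The *worst-case nominal problem* lets the classifier depend on the parameters:

$$\begin{array}{ll}\text{maximize}&v\\ \text{subject to}&\text{for each }u\in\mathcal U\text{ there is a }\phi\text{ with }e_v(\phi,u)\le1/4.\end{array}\tag{1}$$

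The *robust problem* does not:

$$\begin{array}{ll}\text{maximize}&v\\ \text{subject to}&\text{there is a }\phi\text{ with }e_v(\phi,u)\le1/4\text{ for all }u\in\mathcal U.\end{array}\tag{2}$$

Write $v^{\rm nom}$ and $v^{\rm rob}$ for the two suprema. We call $v^{\rm nom}/v^{\rm rob}\ge1$ the *price of robustness*. When it is small, one fixed choice of means and covariance nearly accounts for the difficulty of the whole model.

For $M=2$ the price is one, by the minimax theorem for the Fisher ratio of Kim, Magnani and Boyd [10]. Applying that theorem to every pair of classes bounds the price by $O(\log M)$. We ask whether this loss belongs to the problem or to the pairwise method. The answer depends on what is uncertain.

In §2 we take $\mathcal S=\{\Sigma\}$ and show that the price is $O(\log\log M)$. The classifier keeps a weight $p_j$ for each class and repeatedly solves the convex problem

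$$\begin{array}{ll}\text{minimize}&\sum_jp_j(\mu_j-\bar\mu)^T\Sigma^{-1}(\mu_j-\bar\mu)\\ \text{subject to}&\bar\mu=\sum_jp_j\mu_j,\quad\mu_j\in\mathcal M_j,\quad j=1,\ldots,M,\end{array}\tag{3}$$

whose objective is Fisher's multiclass trace criterion. Each solution supplies $M$ linear discriminants, which are used to update the weights.

In §3 we show that the worst-case price becomes $\Theta(\log M)$ once the covariance ranges over a small spectral norm ball. In the example that proves this, revealing either the means or the covariance removes nearly all of the loss.

In §4 and §5 each class is an arbitrary convex set of distributions, and the price is measured in sample size. We find its worst-case order for every $M$ and every error level $\epsilon\le1/4$. The results are as follows; none of the bounds depends on the dimension.

| Uncertainty | Pairwise guarantee | Worst-case price |
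|---|---|---|
| Gaussian means | $O(\log M)$ | $O(\log\log M)$ |
| Gaussian means and covariance | $O(\log M)$ | $\Theta(\log M)$ |
| Convex sets of distributions | $O\big(1+\frac{\log M}{\log(1/\epsilon)}\big)$ | $\Theta\big(\log\big(2+\frac{\log M}{\log(1/\epsilon)}\big)\big)$ |

We do not know whether the bound in the first row can be replaced by a constant. Logarithms are natural, $c$ and $C$ denote positive universal constants, and numerical constants have not been optimized.

The two-class theory for sets of distributions is due to Huber and Strassen [7], Le Cam [12] and Birgé [1]. The closest multiclass results are those of Goldenshluger, Juditsky and Nemirovski [6, 9], who assemble pairwise tests found by convex optimization. Their guarantees have the form in the middle column and are, to our knowledge, the best previously available for general convex classes. A similar logarithmic gap appears in the bounds for general decision problems discussed in [2]. The survey [5] explains why the two-class construction of least favorable distributions does not extend to more classes, and describes sequential tests in which these distributions change with the data.

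Our upper bounds use that last idea, as well as the device of solving a minimax problem for a potential in each round [11]. Revealing a Gaussian observation gradually is familiar from stochastic localization [3]. The cancellation in §3 is the one that makes Gaussian errors-in-variables models unidentifiable [13], and §5 uses the second moment method for mixtures [8].

## 2 Robust multiclass LDA with uncertain means

Let $\mathcal S=\{\Sigma\}$, and fix a noise level that is feasible for (1). After a linear change of coordinates we may assume that this level is $1$ and that $\Sigma=I$. Let $F(p)$ be the optimal value of (3), let $H(p)$ be the entropy of $p$, and put $\gamma=1/41$ and $b=1/16$.

Feasibility gives a lower bound on $F$, by a form of Fano's inequality.

**Lemma 1.** *For every positive probability vector $p$, we have $F(p)/2\ge\gamma(H(p)-b)$.*

*Proof.* Let $\mu_1,\ldots,\mu_M$ solve (3). Draw $J\sim p$, and then draw $40$ independent observations from $\mathcal N(\mu_J,I)$. Apply to each a classifier with error at most $1/4$ for these means, and let $\hat J$ be the plurality vote. By Hoeffding's inequality, $\mathbf P(\hat J\ne J\mid J)\le e^{-5}<0.01$.

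The probability vector $q_j=0.99\cdot\mathbf 1\{\hat J=j\}+0.01p_j$ is a function of $\hat J$. Hence

$$H(J\mid\hat J)\le\mathbf E\log\frac1{q_J}\le\log\frac1{0.99}+0.01\big(\log100+H(p)\big),$$

which gives $I(J;\hat J)\ge0.99(H(p)-b)$. On the other hand,

$$I(J;\hat J)\le40\sum_jp_j\,\mathrm{KL}\big(\mathcal N(\mu_j,I)\,\|\,\mathcal N(\bar\mu,I)\big)=20F(p).$$

The claim follows because $0.99/40>\gamma$ and $F(p)\ge0$. $\square$

Let $\mu_j^\star,\bar\mu^\star$ solve (3), and define the discriminants $w_j=\mu_j^\star-\bar\mu^\star$. They satisfy

$$\sum_jp_jw_j=0,\qquad\sum_jp_jw_j^T\mu_j^\star=\sum_jp_j\|w_j\|^2=F(p).\tag{4}$$

The gradient of the objective with respect to $\mu_j$ is $2p_jw_j$, so optimality also gives

$$w_j^T(\mu-\mu_j^\star)\ge0\quad\text{for all }\mu\in\mathcal M_j.\tag{5}$$

By strict convexity in $(w_1,\ldots,w_M)$ and compactness, the quantities $w_j$ and $w_j^T\mu_j^\star$ are uniquely determined and continuous in $p>0$.

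We can now describe the classifier. Let $D\ge1$ bound the diameter of $\bigcup_j\mathcal M_j$, and set

$$T=41\log(16\log M),\quad B=2D^2+\log M,\quad K=\lceil3000B^2T\rceil,\quad h=T/K.$$

Given $y\sim\mathcal N(\mu,I/T)$, draw independent standard Gaussian vectors $\xi_1,\ldots,\xi_K$, with average $\bar\xi$, and form

$$x_t=hy+\sqrt h\,(\xi_t-\bar\xi).$$

Computing covariances shows that the $x_t$ are independent with law $\mathcal N(h\mu,hI)$.

Start with uniform weights. In round $t$, solve (3) with the current weights, put $\ell_j=\log(1/p_j)$, and compute

$$\tilde p_j=p_j\exp\big(w_j^T(x_t-h\mu_j^\star)+h\gamma(\ell_j-b)\big).\tag{6}$$

The new weights are $\tilde p_j/Z$, where $Z=\sum_j\tilde p_j$. After $K$ rounds, output a class of largest weight.

Lemma 1 controls only a weighted average over the classes. The last term in (6) shares out this average, so that each class progresses in proportion to $\ell_j-b$ when it is the true one.

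**Theorem 1.** *This classifier has error at most $1/4$ at noise level $1/T$, for all admissible means. Consequently, whenever $\mathcal S$ is a single matrix,*

$$v^{\rm nom}/v^{\rm rob}\le41\log(16\log M).$$

*Proof.* Let $\mu\in\mathcal M_i$ be the true mean. Consider one round, conditionally on the earlier ones. We have $\mathbf EZ=\sum_jp_je^{hu_j}$, where

$$u_j=w_j^T(\mu-\mu_j^\star)+\|w_j\|^2/2+\gamma(\ell_j-b).$$

By (4) and Lemma 1,

$$\sum_jp_ju_j=-F(p)/2+\gamma(H(p)-b)\le0.$$

Since $\|w_j\|\le D$, we have $|u_j|\le2D^2+\ell_j$. Therefore

$$\sum_jp_je^{|u_j|/B}\le e^{2D^2/B}\sum_jp_j^{1-1/B}\le e^{2D^2/B}M^{1/B}=e.$$

As $hB\le1$, comparing power series gives $e^{hu}\le1+hu+h^2B^2e^{|u|/B}$. It follows that

$$\mathbf E\log Z\le\mathbf EZ-1\le3h^2B^2.$$

The new value of $\ell_i$ is

$$\ell_i'=\ell_i-w_i^T(x_t-h\mu_i^\star)-h\gamma(\ell_i-b)+\log Z.$$

Using (5), we obtain

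$$\mathbf E(\ell_i'-b)\le(1-h\gamma)(\ell_i-b)+3h^2B^2.$$

Initially $\ell_i=\log M$. After $K$ rounds, then,

$$\mathbf E\ell_i\le b+e^{-\gamma T}\log M+3hB^2/\gamma\le\tfrac1{16}+\tfrac1{16}+0.041<\tfrac14\log2.$$

By Markov's inequality, the final weight of class $i$ exceeds $1/2$ with probability at least $3/4$. $\square$

The classifier solves $K$ instances of (3), and $K$ is polynomial in $D$ and $\log M$.

## 3 Robust multiclass LDA with uncertain means and covariance

Splitting $y$ into independent pieces requires knowledge of $\Sigma$. We now show that, without this knowledge, no method has a better general guarantee than the pairwise one. Below, $\|\cdot\|$ applied to a matrix is the spectral norm.

The pairwise bound uses Theorem 1 of [10], in the following form. Let $\mathcal V$ be a convex compact set of pairs $(a,B)$ with $a\ne0$ and $B\succ0$. If $(a^\star,B^\star)$ minimizes $a^TB^{-1}a$ over $\mathcal V$, then $w=B^{\star-1}a^\star$ satisfies

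$$\frac{(w^Ta)^2}{w^TBw}\ge a^{\star T}B^{\star-1}a^\star\quad\text{for all }(a,B)\in\mathcal V.\tag{7}$$

**Theorem 2.** *Every model satisfies $v^{\rm nom}/v^{\rm rob}\le8\log(4M)$. Conversely, for every $M\ge2$ and $0<\delta\le1/2$, there are a dimension $n$ and mean sets for which, with $\mathcal S=\{\Sigma:\|\Sigma-I\|\le\delta\}$,*

$$\frac{v^{\rm nom}}{v^{\rm rob}}\ge c\,\frac{\log M}{\log(1/\delta)}.$$

*Proof.* Let $v$ be feasible for (1). Two Gaussians with a common covariance can be distinguished with both errors at most $1/4$ only if their Mahalanobis distance exceeds $1$. Thus $a^T\Sigma^{-1}a\ge v$ on $\mathcal V=(\mathcal M_i-\mathcal M_j)\times\mathcal S$ for $i\ne j$.

Take $w$ from (7). The quantity $w^Ta$ is positive at $a^\star$ and never vanishes on the connected set $\mathcal V$, so

$$w^T(\mu_i-\mu_j)\ge\Big(v\max_{\Sigma\in\mathcal S}w^T\Sigma w\Big)^{1/2}\quad\text{for all }\mu_i\in\mathcal M_i,\ \mu_j\in\mathcal M_j.$$

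Threshold $w^Ty$ midway between the projections of the two sets. At noise level $v/(8\log(4M))$, this test has errors at most $1/(4M)$. The true class therefore wins all its pairwise tests with probability at least $3/4$, which proves the upper bound.

For the lower bound we may assume that $M$ exceeds a universal constant, since the price is always at least one.

*The mean sets.* Let $g>0$ be chosen later. Put $L=\lfloor\log_2\log M\rfloor$ and $k_0=10^5/\delta^4$, and define positive constants by

$$2d^2=g\log(8k_0^2),\qquad\tau_l^2=4^l,\qquad R_l^2=16g\,2^l,\qquad\kappa_l=\frac{\delta}{2\tau_l^2},\qquad l=0,\ldots,L.$$

A mean vector consists of a block $z\in\mathbb R^M$ and, for each $l$, blocks $s_l\in\mathbb R^M$ and $W_l\in\mathbb R^{M\times M}$. With $e_i$ the $i$th unit vector, class $i$ is defined by the affine equations

$$z=d\,e_i,\qquad s_{li}=R_l,\qquad W_l=\kappa_le_is_l^T,\qquad l=0,\ldots,L.\tag{8}$$

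We take $\mathcal M_i$ to be the intersection of this affine set with a large ball, specified below. Class $i$ can approach class $j$ by raising $s_{lj}$. If it approaches many classes at once, however, row $i$ of $W_l$ becomes large.

*The nominal problem.* Fix admissible means and a class $i$, and let $s_l$ denote the blocks of $\mu_i$. For every $j\ne i$ and every $l$,

$$\|\mu_i-\mu_j\|^2\ge2d^2+(R_l-s_{lj})^2+\kappa_l^2\|s_l\|^2.\tag{9}$$

We claim that the $k$th nearest other mean has squared distance at least $g\log(8k^2)$ from $\mu_i$. For $k\le k_0$ this follows from the choice of $d$. For $k>k_0$, choose $l\le L$ with $2^l\le\log k<2^{l+1}$. Since $(\log k)^4\le76\sqrt k$,

$$k\kappa_l^2\ge\frac{k\delta^2}{4(\log k)^4}\ge\frac{\sqrt k\,\delta^2}{304}\ge1.$$

Consider any $k$ other classes. Either one of them has $s_{lj}\le R_l/2$, or else $\kappa_l^2\|s_l\|^2\ge k\kappa_l^2R_l^2/4\ge R_l^2/4$. In both cases, (9) shows that one of them has squared distance at least

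$$2d^2+R_l^2/4\ge g\log8+2g\log k.$$

This proves the claim.

Every $\Sigma\in\mathcal S$ satisfies $\Sigma\preceq2I$. At noise level $g/16$, the Euclidean nearest-mean rule therefore errs under class $i$ with probability at most

$$\sum_{j\ne i}e^{-\|\mu_i-\mu_j\|^2/g}\le\sum_{k\ge1}\frac1{8k^2}<\frac14.$$

Hence $v^{\rm nom}\ge g/16$.

*The robust problem.* First take $v=1$. For class $i$, draw a random mean satisfying (8), with $s_{lj}\sim\mathcal N(0,\tau_l^2)$ independently for all $l$ and all $j\ne i$. Choose the ball large enough that this mean lies in $\mathcal M_i$ with probability at least $0.9$.

Let the noise covariance $\Sigma_i$ equal the identity, except on the disjoint coordinate pairs $(s_{lj},(W_l)_{ij})$ with $j\ne i$. On each of these pairs it has the block

$$\begin{bmatrix}1&-\kappa_l\tau_l^2\\-\kappa_l\tau_l^2&1-\kappa_l^2\tau_l^2\end{bmatrix}.$$

Then $\|\Sigma_i-I\|\le\delta/2+\delta^2/4\le\delta$, so $\Sigma_i\in\mathcal S$. On each such pair, the observation is a centered Gaussian with covariance

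$$\tau_l^2\begin{bmatrix}1&\kappa_l\\\kappa_l&\kappa_l^2\end{bmatrix}+\begin{bmatrix}1&-\kappa_l\tau_l^2\\-\kappa_l\tau_l^2&1-\kappa_l^2\tau_l^2\end{bmatrix}=\begin{bmatrix}1+\tau_l^2&0\\0&1\end{bmatrix}.$$

Let $P_i$ be the resulting law of $y$. Let $Q$ be the law with independent centered Gaussian coordinates, of variance $1+\tau_l^2$ in block $s_l$ and variance $1$ elsewhere. Both are product measures, and they differ only in the coordinates $z_i$, $s_{li}$ and $(W_l)_{ii}$. Consequently

$$\begin{aligned}\mathrm{KL}(P_i\|Q)&\le\frac{d^2}2+\sum_{l=0}^L\Big(\frac12\log(1+\tau_l^2)+\frac{R_l^2}{2\tau_l^2}+\frac{\kappa_l^2R_l^2}2\Big)\\&\le g\Big(\frac14\log(8k_0^2)+17\Big)+(L+1)^2.\end{aligned}$$

Choose $g$ so that the first term in the last line equals $\frac18\log M$. Then $g\ge c\log M/\log(1/\delta)$, and for large $M$ the divergence is at most $\frac14\log M$.

By Fano's inequality, every classifier has average error at least $1/2$ on $P_1,\ldots,P_M$. It therefore has error at least $0.4$ at some admissible mean and covariance, so $v=1$ is infeasible for (2).

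For $v>1$, use the covariance $I+(\Sigma_i-I)/v\in\mathcal S$. The observation is then the previous one plus independent $\mathcal N(0,(v-1)I)$ noise, so $v$ is again infeasible. Thus $v^{\rm rob}\le1$, and the price is at least $g/16$. $\square$

The nearest-mean rule in this proof does not use $\Sigma$. A classifier that is told only the means therefore tolerates noise of order $g$. By Theorem 1, one that is told only the covariance tolerates noise of order $g/\log\log M$. One that is told neither fails at noise level $1$.

## 4 Robust classification with convex sets of distributions

We now drop the Gaussian assumption. Let $\mathcal P_1,\ldots,\mathcal P_M$ be nonempty convex sets of probability densities with respect to a $\sigma$-finite measure $\nu$. The classifier receives independent samples from one density in one of these sets. Unlike the Gaussian families in §3, these classes are closed under mixing.

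Fix $0<\epsilon\le1/4$. Let $N^{\rm nom}$ be the least sample size at which every tuple in $\mathcal P_1\times\cdots\times\mathcal P_M$ has a classifier whose error is at most $\epsilon$ in each class. Let $N^{\rm rob}$ be the least sample size at which one classifier achieves this for all tuples. We assume $N^{\rm nom}<\infty$, and write

$$\Lambda=\log\Big(2+\frac{\log M}{\log(1/\epsilon)}\Big).$$

A plurality vote over $200$ repetitions has error at most $(4\epsilon(1-\epsilon))^{100}\le\epsilon^{20}$. So every tuple has an $N$-sample classifier with errors at most $e^{-k}$, where

$$N=200N^{\rm nom},\qquad k=20\log(1/\epsilon)>27.$$

As in §2, we update a weight vector one observation at a time. To obtain the right dependence on $\epsilon$, we track a high moment of $\log(1/p_i)$. Define

$$f(u)=\big(\log(1/u)+2k\big)^k,\qquad\lambda=e^{-k/(4N)}.$$

The function $f$ is convex on $(0,1]$, and we set $f(0)=\infty$.

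**Lemma 2.** *For every positive probability vector $p$, there is a measurable map $q$ from the sample space to the positive rational probability vectors such that*

$$\mathbf E_Pf(q_j)\le\lambda f(p_j)+3(1-\lambda)(4k)^k\quad\text{for all }j\text{ and all }P\in\mathcal P_j.$$

*Proof.* Put $B_j=\lambda f(p_j)+2(1-\lambda)(4k)^k$. Let $\mathcal Q$ be the set of measurable maps $q\ge0$ with $\sum_jq_j\le1$. We first fix a tuple $(P_1,\ldots,P_M)$ and find $q\in\mathcal Q$ with $\mathbf E_{P_j}f(q_j)\le B_j$ for all $j$.

Let $\phi_j$ be the probability, given the sample, that the $N$-sample classifier for this tuple outputs $j$. Define

$$R=\sum_jp_jP_j,\qquad r_j=\frac12\Big(p_j+\int\phi_jR^{\otimes N}\Big),\qquad q_j=\Big(\frac{p_jP_j}R\Big)^ar_j^{1-a},$$

where $a=N/(N+1)$. On the set $\{R=0\}$ take $q=p$. Hölder's inequality shows that $q\in\mathcal Q$.

Fix $j$, and put $\ell=\log(1/p_j)$, $\rho=k/(\ell+2k)$ and $s=a\rho\le1/2$. The inequality $1+x\le e^x$ gives

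$$f(u)\le f(p_j)(p_j/u)^\rho.$$

Since $N(1-a)=a$, it follows that

$$\Big(\frac{\mathbf E_{P_j}f(q_j)}{f(p_j)}\Big)^N\le\Big(\frac{p_j}{r_j}\Big)^s\int(R^{\otimes N})^s(P_j^{\otimes N})^{1-s}.$$

Split the integral using $1=\phi_j+(1-\phi_j)$, and apply Hölder's inequality to each part. This bounds the integral by $(2r_j)^s+e^{-k(1-s)}$. As $p_j\le2r_j$, we get

$$\Big(\frac{\mathbf E_{P_j}f(q_j)}{f(p_j)}\Big)^N\le\sqrt2\,\big(e^{-s\ell}+e^{-k/2}\big).\tag{10}$$

If $\ell\ge2k$, then $s\ell\ge k/3$, and the right side of (10) is at most $e^{-k/4}$. In this case $\mathbf E_{P_j}f(q_j)\le\lambda f(p_j)\le B_j$.

If $\ell<2k$, the right side of (10) is at most $2$, and $f(p_j)\le(4k)^k$. Since $2^{1/N}-1\le1/N\le1-\lambda$,

$$\mathbf E_{P_j}f(q_j)\le\lambda f(p_j)+(2^{1/N}-\lambda)(4k)^k\le B_j.$$

Next we remove the dependence on the tuple. The set $\mathcal Q$ is convex and weak-$*$ compact in $L^\infty(\nu)^M$. Choose nonnegative convex Lipschitz functions $f_m\uparrow f$ on $[0,1]$. Each map

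$$G_{m,j,P}(q)=\mathbf E_Pf_m(q_j)-B_j,\qquad P\in\mathcal P_j,$$

is finite and convex. It is also weak-$*$ lower semicontinuous, because it is convex and continuous in the norm of $L^2(P)$.

We use the following case of the minimax theorem [4]. If finitely many real convex lower semicontinuous functions on a convex compact set have the property that each convex combination is nonpositive somewhere, then they are all nonpositive at a common point.

For fixed $m$, convexity of the sets $\mathcal P_j$ lets us write any convex combination of the $G_{m,j,P}$ as $\sum_j\alpha_jG_{m,j,P_j}$ for a single tuple. This is nonpositive at the map constructed above. Since $f_m$ increases with $m$, the closed sets $\{G_{m,j,P}\le0\}$ therefore have the finite intersection property. Compactness and monotone convergence give one $q\in\mathcal Q$ with $\mathbf E_Pf(q_j)\le B_j$ for all $j$ and $P\in\mathcal P_j$.

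Finally, enumerate the positive rational probability vectors, and replace $q(x)$ by the first one that dominates $(1-\eta)q(x)$. This multiplies $f(q_j)$ by at most $(1-\eta)^{-1/2}$. Taking $\eta>0$ small gives the stated bound. $\square$

When the sample space is finite, finding $q$ before rounding is a convex feasibility problem with $M$ variables per sample point.

We finish with the two-class theorem of Le Cam and Birgé [1, 12]. It says that if two convex sets of densities satisfy $\int\sqrt{PP'}\le A$ for all $P$ in the first and $P'$ in the second, then there is an $m$-sample test between them with both worst-case errors at most $A^m$.

**Theorem 3.** *For all convex classes, all $M\ge2$ and all $0<\epsilon\le1/4$,*

$$N^{\rm nom}\le N^{\rm rob}\le C\Lambda N^{\rm nom}.$$

*Proof.* The first inequality is immediate. For the second, start with uniform weights. On receiving an observation $x$, replace $p$ by the vector $q(x)$ from Lemma 2. Only countably many weight vectors occur, so the procedure is measurable.

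Let $i$ be the true class. After $T=\lceil4N\log(1+k^{-1}\log M)\rceil$ observations,

$$\mathbf Ef(p_i)\le\lambda^T(\log M+2k)^k+3(4k)^k\le4(4k)^k.$$

Form the list $\{j:p_j\ge e^{-9k}\}$, which has at most $e^{9k}$ members. By Markov's inequality, it misses $i$ with probability at most $4(4/11)^k\le4e^{-k}$.

Any two densities $P,P'$ from different classes have an $N$-sample test with errors at most $e^{-k}$. By the Cauchy–Schwarz inequality,

$$\Big(\int\sqrt{PP'}\Big)^N\le2e^{-k/2}\le e^{-k/4}.$$

With $40N$ fresh observations, the two-class theorem therefore gives pairwise tests with errors at most $e^{-10k}$. Output a class on the list that beats all the others on it, if there is one.

The total error is at most $5e^{-k}\le\epsilon$, and the number of observations is $T+40N\le C\Lambda N^{\rm nom}$. $\square$

## 5 A matching lower bound

The factor in Theorem 3 cannot be reduced for any $M$ or $\epsilon$. As in §3, a class that imitates many others will have to reveal itself in one row of an array. This time the row is hidden because the imitated classes cannot be picked out from a much larger number of weakly imitated ones.

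**Theorem 4.** *For every $M\ge2$ and $0<\epsilon\le1/4$, there are convex compact sets of distributions on a finite alphabet with $N^{\rm nom}<\infty$ and*

$$N^{\rm rob}\ge c\Lambda N^{\rm nom}.$$

*Proof.* In this proof put $k=\lceil\log(1/\epsilon)\rceil+2$ and $b=3k$. Let $L$ be the largest nonnegative integer with $96kL4^L\le\log M$. If $L=0$, then $\Lambda$ is bounded by a constant, and $M$ distinct point masses suffice. Otherwise $L\ge c\Lambda$.

We begin with a Poisson experiment. A member of class $i$ is specified by vectors $\pi,\beta\in[0,1]^M$ satisfying

$$\pi_i=1,\qquad\beta_m\ge\pi_m^b,\quad m=1,\ldots,M.\tag{11}$$

These constraints define a convex compact set. At exposure $T$ we observe independent counts

$$Y_m\sim\mathrm{Poi}(T\pi_m),\qquad Z_{jm}\sim\mathrm{Poi}\big(T(1+\mathbf 1\{j=i\}\beta_m)\big),\qquad j,m=1,\ldots,M.$$

*Every tuple can be classified at exposure $T=176k$.* Fix one member $(\pi^j,\beta^j)$ of each class, and define

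$$\Gamma_j=\|\beta^j\|^2\ge1,\qquad\mathcal L=\{m:Y_m\ge T/2\},\qquad S_j=\sum_m\beta_m^j(Z_{jm}-T).$$

Accept $j$ if

$$j\in\mathcal L,\qquad|\mathcal L|\le e^{10k}\Gamma_j,\qquad S_j\ge T\Gamma_j/2,$$

and output an accepted class if there is one.

Let $i$ be the true class. It fails the first condition with probability at most $e^{-T/8}$. The falling factorial moment of $Y_m$ of order $2b$ is $(T\pi_m^i)^{2b}$. Since $T\ge8b$, Markov's inequality and (11) give

$$\mathbf P(m\in\mathcal L)\le(4\pi_m^i)^{2b}\le e^{9k}(\beta_m^i)^2.$$

Thus $\mathbf E|\mathcal L|\le e^{9k}\Gamma_i$, and $i$ fails the second condition with probability at most $e^{-k}$.

The mean of $S_i$ is $T\Gamma_i$, and the mean of $S_j$ is zero for $j\ne i$. Chernoff's bound with parameter $1/4$ gives

$$\mathbf P(S_i<T\Gamma_i/2)\le e^{-T\Gamma_i/16},\qquad\mathbf P(S_j\ge T\Gamma_j/2)\le e^{-T\Gamma_j/16}.$$

Now condition on $Y$, which is independent of $Z$. A wrong class satisfying the first two conditions has $\Gamma_j\ge x$, where $x=\max\{1,e^{-10k}|\mathcal L|\}$. The probability that any wrong class is accepted is therefore at most

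$$e^{10k}xe^{-11kx}\le e^{-k}.$$

Altogether, the error is at most $3e^{-k}<\epsilon/2$.

*No robust classifier succeeds at exposure $T=kL$.* For $l=0,\ldots,2L$, set $a_l=32T\,2^{2L-l}$. Let $U$ be a random variable that equals $e^{-a_l/k}$ with probability $e^{(l+2)a_l}/M$, and equals zero with the remaining probability. This is well defined because

$$\sum_le^{(l+2)a_l}\le(2L+1)e^{2a_0}\le e^{3a_0}\le M.$$

Write $n_t=M\,\mathbf EU^t$, with $n_0=M$. We claim that, for integers $t\ge0$,

$$n_t\ge e^{32T}\ \text{ if }t\le2T,\qquad\text{and}\qquad n_{t+b}^2/n_t\le e^{-3T}\ \text{ for all }t.\tag{12}$$

Put $u=t/k$. For $t>0$ we have $n_t=\sum_l\exp(a_l(l+2-u))$, and for $t=0$ this sum is a lower bound on $n_t$.

Suppose $u\le2L$. The term $l=\lfloor u\rfloor$ gives $n_t\ge\exp(a_02^{-u})\ge e^{32T}$. Since $2^{-z}(z+2)\le3$ for all real $z$, taking $z=l-u-3$ gives

$$n_{t+b}\le(2L+1)\exp\big(\tfrac38a_02^{-u}\big).$$

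Hence $n_{t+b}^2/n_t\le(2L+1)^2e^{-8T}\le e^{-3T}$. If instead $u>2L$, then

$$n_{t+b}^2/n_t\le n_{t+b}\le(2L+1)e^{-32T}\le e^{-3T}.$$

This proves (12).

Under class $i$, set $\pi_i=1$, draw the other $\pi_m$ as independent copies of $U$, and take $\beta_m=\pi_m^b$. Let $P_i$ be the resulting law of the counts. Define a reference law $Q$ by drawing all the $\pi_m$ as independent copies of $U$, and giving every $Z_{jm}$ mean $T$.

The columns $(Y_m,Z_{1m},\ldots,Z_{Mm})$ are independent under both laws. The likelihood ratio therefore factors as $G_i=dP_i/dQ=\prod_mG_{im}$.

Let $g_\beta(z)=e^{-T\beta}(1+\beta)^z$. For $Z\sim\mathrm{Poi}(T)$ and $\beta,\beta'\in[0,1]$,

$$\mathbf E\,g_\beta(Z)g_{\beta'}(Z)=e^{T\beta\beta'}\le1+e^T\beta\beta'.$$

For $m\ne i$, the factor $G_{im}$ is the average of $g_\beta(Z_{im})$ over the conditional law of $\beta_m$ given $Y_m$. Using (12), we find

$$\begin{aligned}\mathbf E_{P_i}G_{im}=\mathbf E_QG_{im}^2&\le1+e^T\,\mathbf E\big(\mathbf E[\beta_m\mid Y_m]\big)^2\\&=1+e^T\sum_{t\ge0}\frac{T^t}{t!}\,\frac{(\mathbf EU^{t+b}e^{-TU})^2}{\mathbf EU^te^{-TU}}\\&\le1+\frac{e^{2T}}M\sum_{t\ge0}\frac{T^t}{t!}\,\frac{n_{t+b}^2}{n_t}\ \le\ 1+\frac1M.\end{aligned}$$

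For the remaining column, $G_{ii}\le(M/n_{Y_i})\,g_1(Z_{ii})$ and $\mathbf E_{P_i}g_1(Z_{ii})=e^T$. The first part of (12) and independence now give

$$\mathbf E_{P_i}\big[G_i\mathbf 1\{Y_i\le2T\}\big]\le Me^{1-31T}.$$

Chebyshev's inequality gives $P_i(Y_i>2T)\le1/T\le1/4$. Hence

$$P_i(G_i>M/8)\le\tfrac14+8e^{1-31T}<\tfrac38.$$

For any classifier $\phi$, it follows that

$$\frac1M\sum_iP_i(\phi=i)<\frac38+\frac1M\sum_i\frac M8\,Q(\phi=i)=\frac12.$$

So $\phi$ has error greater than $1/2$ at some fixed member of some class.

*Passing to a finite alphabet.* Use one symbol for each of the $M+M^2$ counts, and add a blank symbol. For a large integer $A$, give each nonblank symbol probability $1/A$ times its Poisson mean at exposure $1$, and put the remaining mass on the blank. This map is affine, so it sends the sets (11) to convex compact sets $\mathcal P_i$.

For $AT$ independent samples, the nonblank counts are a sufficient statistic. As $A\to\infty$, their law converges in total variation to that of the Poisson experiment at exposure $T$, uniformly over (11). For large enough $A$, the two bounds above therefore give

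$$N^{\rm nom}\le176kA,\qquad N^{\rm rob}>kLA.$$

Thus $N^{\rm rob}/N^{\rm nom}\ge L/176\ge c\Lambda$. $\square$
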